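# The Minimum Variance of Unbiased Feature Maps for Large-Scale Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the variance of an unbiased feature map can be. For the Gaussian kernel on $\mathbb R^d$, the stochastic fully symmetric rule of Liu, Huang, Chen and Suykens lowers the variance of random Fourier features (RFF) under a condition on the inputs, and by a fraction of at most $1/d$. We work with general feature maps whose weights, like theirs, may be negative. For every continuous positive definite kernel on every compact set, we prove that the least worst-case variance with $N>400$ features lies between $W(N)$ and $W(N-20\sqrt N)$, where $W$ is given by a spectral formula. For the Gaussian kernel, we give an explicit rule that reduces the variance of RFF by a dimension-free factor at every pair of points in a ball, once $N/d$ is large enough. Finally, we compute the optimal constant at every polynomial budget in high dimension, and show that no unbiased Fourier quadrature rule attains it.

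## 1 Introduction

Kernel machines are commonly scaled to large datasets by replacing the kernel with an inner product of a few random features. For the Gaussian kernel $k(x,y)=e^{-\|x-y\|^2/2}$, RFF [2] applies Monte-Carlo sampling to the representation
$$k(x,y)=\mathbb E\cos(\omega^\top(x-y)),\qquad \omega\sim\mathcal N(0,I_d).$$
Each frequency gives a cosine and a sine feature. With $n$ frequencies and $N=2n$ features, the variance is
$$\mathbb V[\mathrm{RFF}]=\frac{(1-k(x,y)^2)^2}{N}.$$

Liu et al. [1] add a deterministic fully symmetric rule and a control variate to these samples. Their estimator, S-FS, is unbiased. With $z=\|x-y\|$ and $Q_3$ the value of the deterministic rule, their main result [1, Theorem 2] is
$$\mathbb V[\text{S-FS}]-\mathbb V[\mathrm{RFF}]=\frac2{nd}\Big(\big[1-Q_3-\tfrac12z^2e^{-z^2/2}\big]^2-\tfrac14z^4e^{-z^2}\Big).$$
The variance is therefore reduced when $0<1-Q_3<z^2e^{-z^2/2}$. However, $z^2e^{-z^2/2}\le1-e^{-z^2}$, so the same formula gives
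$$\mathbb V[\text{S-FS}]\ge(1-1/d)\,\mathbb V[\mathrm{RFF}].\tag{1}$$

This raises the question of how much reduction is possible with any unbiased feature map. Our contributions are as follows.

- For the Gaussian kernel, we give an explicit unbiased rule, its exact variance, and a comparison with RFF that holds for all $x,y\in\mathbb R^d$ (Section 3).
- Our main result, Theorem 2, identifies the least worst-case variance for every continuous kernel and compact domain, up to $20\sqrt N$ features. It is non-asymptotic, and its constants are absolute (Section 4).
- We evaluate the optimum in closed form at polynomial budgets in high dimension. We then show that Fourier quadrature rules, with any nodes and weights, stay strictly above it (Section 5).

## 2 Related Works and Preliminaries

This section reviews earlier variance reduction methods and defines the quantities that we compare.

### 2.1 Related Works

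*Quadrature based methods* change the nodes and weights of RFF. Examples are orthogonal random features (ORF) [3], stochastic spherical-radial rules (SSR) [4], their refinement by Belhadji et al. [5], norm-coupled features [6], and S-FS [1].

*Expansion based methods* use Taylor features [7] or sketch a Maclaurin series [8], [9]. Keeping the lowest degrees exact is an idea found in Kar and Karnick [8]. For independently sampled features, the order of the worst-case error for the exponential kernel is obtained in [10].

*Unbiased low-rank approximation* is the closest line of work. Benzing et al. [11] find the least expected squared Frobenius error of an unbiased rank-$N$ approximation to a fixed matrix, and Barnes et al. [12] simplify the optimal sampler. K. Liu [13] treats the largest directional error. The Frobenius optimum controls the variance averaged over all entries, whereas we must control each entry.

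### 2.2 Preliminaries: Feature Rules and the Spectral Bound

**Definition 1** (Feature rule). An *$N$-feature rule* on a set $\mathcal X$ is a random kernel
$$\hat k(x,y)=\sum_{i=1}^N a_i\varphi_i(x)\varphi_i(y),$$
with random real weights $a_i$ and random real functions $\varphi_i$. It is *unbiased* if $\mathbb E\hat k=k$ on $\mathcal X\times\mathcal X$. We put
$$V^*(N)=\inf_{\hat k\text{ unbiased}}\ \sup_{x,y\in\mathcal X}\mathbb V[\hat k(x,y)].$$

The associated feature map has coordinates $\sqrt{a_i}\,\varphi_i(x)$. A negative weight gives an imaginary coordinate, as in [1].

Now let $\mathcal X\subset\mathbb R^d$ be compact and let $k$ be continuous and positive definite (not necessarily strictly). Write $k(x,y)=\langle\psi(x),\psi(y)\rangle$ with $\psi$ taking values in a separable Hilbert space $\mathcal H$. For a probability measure $\mu$ on $\mathcal X$, let $\lambda_i(\mu)$ be the eigenvalues of $C_\mu=\int\psi(x)\otimes\psi(x)\,d\mu(x)$. The nonzero ones are the eigenvalues of the integral operator of $k$ on $L^2(\mu)$.

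**Definition 2** (Spectral bound). For $M>0$ and $\theta\ge0$, let
$$w_\theta(\lambda)=\theta^2-(\theta-\lambda)_+^2,\qquad J_M(\mu,\theta)=\sum_iw_\theta(\lambda_i(\mu))-M\theta^2,$$
and let $W(M)=\sup_{\mu,\theta}J_M(\mu,\theta)$.

**Relation to previous works.** For a fixed finitely supported $\mu$, the lower bound $J_N$ is due to [11]. Known norms were used to improve random projections in [14], and as control variates in [15]. Our use of a least favorable $\mu$ follows the Kiefer–Wolfowitz equivalence theorem [16]. Our rounding process is a matrix analogue of martingale rounding for vectors [17], [18], and its variance bound parallels Hájek's approximation for fixed-size sampling [19]. To our knowledge, the matrix variance bound (Lemma 2), the low-rank form of the control variate (Lemma 1), and the resulting pointwise optimality are new.

## 3 Stochastic Rules for the Gaussian Kernel

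We first describe an explicit rule. Its control variate is used again for general kernels.

### 3.1 Formulation

Let $\psi_j(x)=e^{-\|x\|^2/2}x^{\otimes j}/\sqrt{j!}$, so that $\psi=\bigoplus_j\psi_j$ is a feature map of the Gaussian kernel. Fix a degree $m\ge0$ and write
$$k=k_m+t,\qquad k_m(x,y)=\sum_{j\le m}\langle\psi_j(x),\psi_j(y)\rangle .$$
The kernel $k_m$ has $n_m=\binom{d+m}{m}$ deterministic features. With
$$q_m(u)=\mathbb P\{\mathrm{Poisson}(u)\ge m\},$$
the residual satisfies $t(x,x)=q_{m+1}(\|x\|^2)$.

Let $f$ be a centered Gaussian process with covariance $t$, and let $f_1,\dots,f_D,f'_1,\dots,f'_L$ be independent copies. Section 3.3 replaces them by finite sums of Fourier features. We start from
$$\tilde k(x,y)=k_m(x,y)+\frac1D\sum_{i=1}^Df_i(x)f_i(y).\tag{2}$$

The diagonal error $e(x)=\tilde k(x,x)-k(x,x)$ is observable and has mean zero, so it can serve as a control variate. A good weight for it is
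$$\rho=\frac{t(x,y)}{\sigma_x\sigma_y},\qquad\text{where }\sigma_x=\sqrt{t(x,x)}.$$
This weight has infinite rank as a function of $(x,y)$, so we replace it by an independent estimate of low rank:
$$c(x,y)=1-\frac1{2L}\sum_{l=1}^L\Big(\frac{f'_l(x)}{\sigma_x}-\frac{f'_l(y)}{\sigma_y}\Big)^2 .$$
Quotients with denominator zero are read as zero. Our rule is
$$\hat k(x,y)=\tilde k(x,y)-\frac{c(x,y)}2\Big(\sigma_y\frac{e(x)}{\sigma_x}+\sigma_x\frac{e(y)}{\sigma_y}\Big).\tag{3}$$

### 3.2 Statistical Properties

Define
$$h_L(\rho)=(1-\rho^2)^2+\frac2L(1+\rho^2)(1-\rho)^2 .$$

**Theorem 1** (Unbiasedness and lower variance). *Let $D\ge1$ and $L\ge12$. Then (3) is an unbiased rule on $\mathbb R^d$ with $N=n_m+D+2L+4$ features. For all $x,y\in\mathbb R^d$,*
$$\mathbb V[\hat k(x,y)]=\frac{\sigma_x^2\sigma_y^2}{D}\,h_L(\rho)\le\Big(1+\frac4L\Big)\frac ND\;q_m(\|x\|^2)\,q_m(\|y\|^2)\;\mathbb V[\mathrm{RFF}],\tag{4}$$
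*where RFF has the same number $N$ of features.*

*Proof.* See Appendix A.2.

**Remark.** Take $m=1$, so that $q_1(u)=1-e^{-u}$.

1. Let $L=\lceil\sqrt N\rceil$. On a ball of radius $r$, the rule beats RFF at every pair $x\ne y$ once $N/d$ exceeds a constant depending only on $r$. The bound on the variance ratio tends to $(1-e^{-r^2})^2$ as $N/d\to\infty$.
2. The experiments of [1] use data in $[0,1]^d$ and bandwidth $\sigma\sqrt d$. For $\sigma=1$, centering and rescaling give $r=1/2$. With $L=12$ and $N\ge2d+58$, the variance ratio is below $1/7$ at every pair, in every dimension. By (1), the ratio for S-FS is at least $1-1/d$.

### 3.3 Discussion on the Implementation

Let $\omega\sim\mathcal N(0,I_d)$, and let $\beta$ be an independent uniform phase on $[0,2\pi]$. With $\mathrm{He}_j$ the monic Hermite polynomials, put
$$\chi_j(x)=\frac{e^{-\|x\|^2/2}\|x\|^j}{j!}\,\mathrm{He}_j\Big(\frac{\omega^\top x}{\|x\|}\Big),$$
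$$g(x)=\sqrt2\Big[\cos(\omega^\top x+\beta)-\sum_{j\le m}\cos\big(\beta+\tfrac{j\pi}2\big)\chi_j(x)\Big].$$
Thus $g$ is a Fourier feature with its low-degree part removed. We combine several copies into one feature, in the spirit of [20].

**Proposition 1.** *Replace each $f_i$ and $f'_l$ by $B^{-1/2}$ times a sum of $B$ independent copies of $g$. The rule (3) remains unbiased on $\mathbb R^d$, and its features at one input cost $O(n_m+B(D+L)(d+m))$ operations. For $\|x\|,\|y\|\le r$, its variance differs from that in (4) by at most $C_{m,r}(1-k(x,y)^2)^2/(BD)$, where $C_{m,r}$ depends only on $m$ and $r$.*

*Proof.* See Appendix A.3.

For fixed $m$, $r$ and tolerance, $B$ is a constant. The cost is then $O(Nd)$, as for RFF.

## 4 Optimal Rules for General Kernels

We now state the main result.

**Theorem 2** (Minimum variance). *Let $k$ be a continuous positive definite kernel on a compact set $\mathcal X\subset\mathbb R^d$. For every integer $N>400$,*
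$$W(N)\ \le\ V^*(N)\ \le\ W\big(N-20\sqrt N\big).$$

*Proof.* See Appendix C.2.

**Remark.** If $N$ is the least budget with $W(N)\le\varepsilon$, then worst-case variance $\varepsilon$ requires $N$ features and is achieved with $N+O(\sqrt N)$. No symmetry, smoothness or eigenvalue decay is assumed. In particular, $\mathcal X$ may be a finite dataset.

The upper bound has three steps. The least favorable measure gives an operator $0\preceq Q\preceq I$, whose eigenvalues act as inclusion probabilities. A matrix martingale rounds $Q$ to low rank while spreading the error over all directions. The control variate (3) then removes the excess variance at strongly correlated pairs. The last step uses negative weights, and they cannot be avoided.

**Proposition 2.** *In the setting of Theorem 2, some unbiased $N$-feature rule with nonnegative weights has worst-case variance at most $2W(N-20\sqrt N)$. The factor $2$ cannot be replaced by a smaller absolute constant.*

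*Proof.* See Appendix C.3.

## 5 Unifying Framework

In this section we express $W$ through the operator $Q$, evaluate it in high dimension, and compare it with quadrature rules.

### 5.1 Deterministic and Stochastic Features

**Proposition 3.** *For every trace class operator $Q$ with $0\preceq Q\preceq I$ and $\operatorname{tr}Q^2<M$,*
$$W(M)\le\frac{\sup_{x\in\mathcal X}\langle\psi(x),(I-Q)\psi(x)\rangle^2}{M-\operatorname{tr}Q^2}.\tag{5}$$
*If $W(M)>0$, equality holds for some such $Q$.*

*Proof.* See Appendix C.3.

The choice $Q=0$ corresponds to sampling the whole kernel. A projection $Q$ corresponds to deterministic features plus a sampled residual, as in (2). Fractional eigenvalues interpolate between the two.

**Theorem 3** (Polynomial budgets). *Let $k(x,y)=\sum_jb_j(x^\top y/r^2)^j$ on the sphere of radius $r$, where the $b_j\ge0$ are summable and independent of $d$. Fix $m\ge1$ with $\tau=\sum_{j>m}b_j>0$. Let $d\to\infty$ with $N=o(d^{m+1})$ and $m!\,N/d^m\to\alpha\in(0,\infty]$. Then*
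$$N\,V^*(N)\ \longrightarrow\ \Lambda_\alpha=\begin{cases}(b_m+\tau)^2-\alpha b_m^2,&\alpha<\infty,\ \ \alpha b_m<b_m+\tau,\\[2pt] \tau^2\alpha/(\alpha-1),&\alpha<\infty,\ \ \alpha b_m\ge b_m+\tau,\\[2pt] \tau^2,&\alpha=\infty.\end{cases}$$
*For the Gaussian kernel, where $b_j=e^{-r^2}r^{2j}/j!$, the same limit holds on the whole ball of radius $r$. If $\alpha=\infty$, the limit is unchanged when biased rules are admitted and variance is replaced by mean squared error.*

*Proof.* See Appendix D.1.

**Remark.** For $\alpha=\infty$ and $L=\lceil\sqrt N\rceil$, the explicit rule (3) attains the Gaussian limit $q_{m+1}(r^2)^2$, since $h_L\le1+4/L$ (Lemma 1). For the first-order arc-cosine kernel [21] on the unit sphere, $b_0=1/\pi$, $b_1=1/2$ and $\sum b_j=1$. When $d\ll N\ll d^2$, its optimal constant is $(1/2-1/\pi)^2\approx0.033$. Monte-Carlo sampling has constant $5$ at $x=y$.

### 5.2 Relations to Quadrature Rules

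Call a rule on $\mathbb R^d$ *stationary* if the law of $\hat k(x,y)$ depends only on $x-y$. Every Fourier quadrature rule $\sum_{i\le N/2}a_i\cos(\omega_i^\top(x-y))$ is stationary, whatever the joint law of its nodes and weights. Write $\Lambda_\alpha(r)$ for the Gaussian limit in Theorem 3.

**Theorem 4.** *In the regime of Theorem 3, stationary $N$-feature rules that are unbiased for the Gaussian kernel on the ball of radius $r$ satisfy*
$$\liminf_{d\to\infty}N\sup_{\|x\|,\|y\|\le r}\mathbb V[\hat k(x,y)]\ \ge\ \Lambda_\alpha(\sqrt2\,r)\ >\ \Lambda_\alpha(r).$$
*If $\alpha=\infty$, the same bound holds for the mean squared error of biased stationary rules.*

*Proof.* See Appendix D.2.

For $\alpha=\infty$, the ratio of the two constants tends to $4^{m+1}$ as $r\to0$. Table 1 gives an example.

**Table 1.** Limit of $N\times$ worst-case variance for the Gaussian kernel, with $r=1/2$ and $d\ll N\ll d^2$.

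| Rule | Constant |
|---|---|
| RFF | $0.3996$ |
| S-FS [1] | at least that of RFF |
| ORF (leading term of the bound in [3]) | $0.0317$ |
| Any Fourier quadrature rule | at least $0.0081$ |
| Rule (3), which is optimal | $0.0007$ |

## 6 Conclusion

We have determined the least worst-case variance of unbiased feature maps, for every continuous kernel on a compact set, up to $20\sqrt N$ features. For the Gaussian kernel, an explicit rule gives a dimension-free reduction and is asymptotically optimal when $d^m\ll N\ll d^{m+1}$. The general rule requires the least favorable measure, and we do not claim that it is efficient to construct. We also do not know whether the order $\sqrt N$ in Theorem 2 can be reduced.

---

Appendix A treats the control variate and the Gaussian kernel. Appendix B constructs the rounding process. Appendix C proves the results for general kernels, and Appendix D the high-dimensional limits. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm and $\|\cdot\|_*$ for the trace norm.

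## Appendix A. Statistical Guarantees of the Explicit Rule

### A.1 The control variate

A *two-point functional* of a kernel $\kappa$ is an expression
$$\ell(\kappa)=\alpha_1\kappa(x,y)+\alpha_2\kappa(x,x)+\alpha_3\kappa(y,y).$$

**Lemma 1.** *Let $k$ and $t$ be positive definite kernels on a set, and let $f$ be a centered Gaussian process with covariance $t$. Let $\tilde k$ be an unbiased $N_0$-feature rule for $k$ such that*
$$\mathbb V[\ell(\tilde k)]\le\gamma\,\mathbb V[\ell(f\otimes f)]\quad\text{for every two-point functional }\ell.\tag{6}$$
*Then (3), with $c$ independent of $\tilde k$, is an unbiased $(N_0+2L+4)$-feature rule, and*
$$\mathbb V[\hat k(x,y)]\le\gamma\,\sigma_x^2\sigma_y^2\,h_L(\rho).$$
*Equality holds if it holds in (6). Moreover, $h_L\le1+4/L$ on $[-1,1]$ when $L\ge12$.*

*Proof.* A kernel $a(x)b(y)+b(x)a(y)$ has the two features $a\pm b$, with weights $\pm\frac12$. Hence the bracket in (3) has two features. Expanding the squares in $c$ gives $L$ products and a kernel $a(x)+a(y)$, so $c$ has $L+2$ features. Their product has $2L+4$.

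Given $c$, the rule is unbiased because $\mathbb Ee=0$. If $\sigma_x\sigma_y=0$, the correction vanishes and (6) gives variance zero. Otherwise put $U=f(x)/\sigma_x$ and $V=f(y)/\sigma_y$. Both $UV$ and $(U^2+V^2)/2$ have variance $1+\rho^2$, and their covariance is $2\rho$. By (6),
$$\mathbb V[\hat k(x,y)\mid c]\le\gamma\sigma_x^2\sigma_y^2\big[(1+\rho^2)(1+c^2)-4\rho c\big].$$
Since $U-V\sim\mathcal N(0,2-2\rho)$, we have $\mathbb Ec=\rho$ and $\mathbb V[c]=2(1-\rho)^2/L$. The bracket therefore has expectation $h_L(\rho)$.

Finally, $(1-\rho)^2\le2(1+\rho^2)$ gives $h_L\le(1-\rho^2)^2+4(1+\rho^2)^2/L$. The right side is convex in $\rho^2$, so it is at most $\max(1+4/L,\,16/L)$. ∎

### A.2 Proof of Theorem 1

The rule (2) satisfies (6) with equality and $\gamma=1/D$. Lemma 1 gives everything except the inequality in (4), for which we may assume $x,y\ne0$.

Let $F(u)=\sum_{j>m}u^j/j!$. For $u\ge0$ we have $F'(u)=e^uq_m(u)$, and $q_m$ is nondecreasing. Hence
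$$F(v)-F(u)\le q_m(v)(e^v-e^u)\qquad(0\le u\le v).\tag{7}$$

*Case $x^\top y<0$.* Here $\|x-y\|\ge\|x\|$. By (7) with $u=0$,
$$\sigma_x^2\le q_m(\|x\|^2)(1-e^{-\|x\|^2})\le q_m(\|x\|^2)(1-k^2).$$
The same holds for $y$, and $h_L\le1+4/L$ completes this case.

*Case $x^\top y\ge0$.* Now $\rho\ge0$, so $h_L(\rho)\le(1+2/L)(1-\rho^2)^2$. By symmetry, it suffices to prove
$$\sigma_y^2(1-\rho^2)\le q_m(\|y\|^2)(1-k^2).\tag{8}$$
Put $\xi=\|x\|$, $\eta=x^\top y/\xi$ and $v=\|y\|^2\ge\eta^2$. The left side of (8) equals $e^{-v}[F(v)-F(\xi\eta)^2/F(\xi^2)]$.

The function
$$a\mapsto q_{m+1}(e^a)=\frac1{m!}\int_{-\infty}^ae^{(m+1)b-e^b}\,db$$
is the distribution function of a log-concave density, so it is log-concave. Therefore $q_{m+1}(\xi\eta)^2\ge q_{m+1}(\xi^2)q_{m+1}(\eta^2)$, which is also trivially true for $\eta=0$. Equivalently,
$$F(\xi\eta)^2\ge F(\xi^2)F(\eta^2)e^{-(\xi-\eta)^2}.$$
Using (7) and $F(\eta^2)\le q_m(v)e^{\eta^2}$, we obtain
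$$F(v)-\frac{F(\xi\eta)^2}{F(\xi^2)}\le F(v)-F(\eta^2)+F(\eta^2)\big(1-e^{-(\xi-\eta)^2}\big)\le q_m(v)\big(e^v-e^{\eta^2-(\xi-\eta)^2}\big).$$
Since $k^2=e^{-v+\eta^2-(\xi-\eta)^2}$, this is (8). ∎

### A.3 Proof of Proposition 1

The Hermite generating function gives $e^{\mathrm i\omega^\top x}=\sum_j\mathrm i^j\chi_j(x)$, so
$$g=\sqrt2\sum_{j>m}\cos(\beta+j\pi/2)\,\chi_j.$$
Different degrees are orthogonal, and $\mathbb E\chi_j(x)\chi_j(y)=\langle\psi_j(x),\psi_j(y)\rangle$. Thus $g$ is centered with covariance $t$, and the rule is unbiased. One copy of $g$ costs $O(d+m)$ operations, and each deterministic feature costs $O(1)$ by recursion on the degree.

Let $0<\|x\|,\|y\|\le r$; at the origin the rule is exact. Implied constants below depend only on $m$ and $r$. Nelson's inequality [22] states that $\|\sum_jY_j\|_{L^4}^2\le\sum_j3^j\|Y_j\|_{L^2}^2$ when $Y_j$ lies in the $j$-th Gaussian chaos. Applying it for fixed $\beta$ gives
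$$\|g(x)\|_{L^4}^2\le2e^{-\|x\|^2}F(3\|x\|^2)=O(\sigma_x^2),$$
$$\|g(x)-g(y)\|_{L^4}^2\le2\big\|e^{\|x\|^2}\psi(\sqrt3x)-e^{\|y\|^2}\psi(\sqrt3y)\big\|^2=O(\|x-y\|^2).$$
Here we used $F(3u)\le3^{m+1}e^{3u}F(u)$, and that $\psi$ is $1$-Lipschitz with unit norm.

Put $U_1=g(x)/\sigma_x$, $V_1=g(y)/\sigma_y$ and $\delta=\|U_1-V_1\|_{L^4}$. We have
$$\sigma_x(U_1-V_1)=g(x)-g(y)+(\sigma_y-\sigma_x)V_1,\qquad|\sigma_x-\sigma_y|\le\|g(x)-g(y)\|_{L^2}.$$
Hence $\sigma_x\delta=O(\|x-y\|)$, and likewise $\sigma_y\delta=O(\|x-y\|)$. Also $1-\rho\le\delta^2/2$.

Let $(U,V)$ be the normalized sum of $B$ copies of $(U_1,V_1)$. Define
$$P_2=\tfrac12(U-V)^2,\qquad P_3=\tfrac12(U^2+V^2),\qquad P_1=UV-\rho P_3=(1-\rho)P_3-P_2 .$$
Conditioning on $c$ as in Lemma 1 gives
$$\mathbb V[\hat k(x,y)]=\frac{\sigma_x^2\sigma_y^2}D\Big(\mathbb V[P_1]+\frac1L\mathbb V[P_2]\,\mathbb V[P_3]\Big).$$
Fourth cumulants scale by $1/B$. So each $\mathbb V[P_i]$ is $1-1/B$ times its Gaussian value plus $1/B$ times its value at $B=1$. Both values are $O(\delta^4)$ for $i=1,2$ and $O(1)$ for $i=3$. The variance therefore changes by
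$$O\big(\sigma_x^2\sigma_y^2\delta^4/(BD)\big)=O\big(\|x-y\|^4/(BD)\big).$$
On the ball, $\|x-y\|^2=O(1-k^2)$. ∎

## Appendix B. Rounding to Low Rank

Throughout, $\gamma(s)=s^{-1}+4s^{-3/2}$.

### B.1 The finite-dimensional case

**Lemma 2.** *Let $Q$ be a real symmetric matrix with $0\preceq Q\preceq I$. Put $\Delta=Q-Q^2$ and assume $s=\operatorname{tr}\Delta>0$. There is a random matrix $P\succeq0$ with $\mathbb EP=Q$ and $\operatorname{rank}P\le\operatorname{tr}Q+159$ such that, for every symmetric $H$ of rank at most two,*
$$\mathbb V[\operatorname{tr}HP]\le2\gamma(s)\,T,\qquad T=\operatorname{tr}(H\Delta H\Delta).$$

*Proof.* We regard $\Delta$, $s$ and $T$ as functions of $Q$. In an eigenbasis of $Q$, with eigenvalues $p_a$, write $\delta_a=p_a(1-p_a)\le\frac14$. Then $T=\sum_{a,b}H_{ab}^2\delta_a\delta_b$.

*Step 1: the case $s\le36$.* Split $Q=Q_++Q_-$ into the parts with eigenvalues $>\frac12$ and $\le\frac12$. Since $1-p_a\le2\delta_a$ when $p_a>\frac12$, we have $\operatorname{rank}Q_+\le\operatorname{tr}Q+72$. Also $p_a\le2\delta_a$ when $p_a\le\frac12$. Let
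$$P=Q_++\frac1{87}\sum_{i=1}^{87}\xi_i\xi_i^\top,\qquad\xi_i\sim\mathcal N(0,Q_-)\text{ independent}.$$
This matrix has the required mean and rank, and
$$\mathbb V[\operatorname{tr}HP]=\tfrac2{87}\operatorname{tr}(HQ_-HQ_-)\le\tfrac8{87}T\le2\gamma(36)T\le2\gamma(s)T.$$

*Step 2: a martingale that lowers $s$ to $36$.* Suppose $s>36$. Let $G_u$, $u\ge0$, be a symmetric matrix Brownian motion, with variance rate $1$ off the diagonal and $2$ on it. Its law is invariant under orthogonal conjugation. Define
$$\Sigma_Q(G)=\Delta^{1/2}\Big(G-\frac{\operatorname{tr}(\Delta G)}{\operatorname{tr}\Delta^2}\,\Delta\Big)\Delta^{1/2},$$
and run $dQ_u=\Sigma_{Q_u}(dG_u)$ from $Q_0=Q$. The trace is constant because $\operatorname{tr}\Sigma_Q(G)=0$.

Put $X=\Sigma_Q(G_1)$. The generator $\mathcal L\Psi(Q)$ is the expected coefficient of $\varepsilon^2$ in $\Psi(Q+\varepsilon X)$. In the eigenbasis, the entries $X_{ab}$ with $a<b$ are independent $\mathcal N(0,\delta_a\delta_b)$ variables, and they are independent of the diagonal. The bracket in $\Sigma_Q$ is an orthogonal projection of $G$, so
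$$\mathbb E\Big(\sum_av_aX_{aa}\Big)^2\le2\sum_av_a^2\delta_a^2\qquad\text{for all real }v_a.\tag{9}$$
Consequently $\mathbb EX^2$ is diagonal, and
$$(s-\tfrac14)\Delta\preceq\mathbb EX^2\preceq(s+\tfrac14)\Delta,\qquad\mathbb E(\operatorname{tr}HX)^2\le2T.\tag{10}$$
We also have
$$\Delta(Q+\varepsilon X)=\Delta+\varepsilon Z-\varepsilon^2X^2,\qquad Z_{ab}=(1-p_a-p_b)X_{ab},$$
where $|1-p_a-p_b|\le1$. In particular, $\mathcal Ls=-\operatorname{tr}\mathbb EX^2\le-1$ while $s\ge36$.

We construct the process in stages. Let $E$ be the range of $\Delta$ at the start of a stage; only $Q|_E$ moves. The coefficients are smooth and bounded on the open set where $0\prec Q|_E\prec I$ and $s>36$. The solution exists until it exits this set, and the exit time has finite mean because $\mathcal Ls\le-1$. Being a bounded martingale, the solution has a limit at that time.

If $s=36$ at the limit, we stop. Otherwise an eigenvalue has reached $0$ or $1$, and we start a new stage with a smaller $E$. The number of stages is at most the size of $Q$. We end at a matrix $Q_*$ with $0\preceq Q_*\preceq I$ and
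$$s(Q_*)=36,\qquad\mathbb EQ_*=Q,\qquad\operatorname{tr}Q_*=\operatorname{tr}Q.$$
The construction does not depend on $H$.

*Step 3: a supermartingale.* Expanding $T$ gives
$$T(Q+\varepsilon X)=T+2\varepsilon\operatorname{tr}(H\Delta HZ)+\varepsilon^2\big[\operatorname{tr}(HZHZ)-2\operatorname{tr}(H\Delta HX^2)\big]+O(\varepsilon^3).$$
Since $\operatorname{rank}H\le2$,
$$\Big(\sum_a|H_{aa}|\delta_a\Big)^2\le\|\Delta^{1/2}H\Delta^{1/2}\|_*^2\le2T.$$
By (9), $|\mathbb EZ_{aa}Z_{bb}|\le2\delta_a\delta_b$. Therefore
$$\mathbb E\operatorname{tr}(HZHZ)=\sum_{a\ne b}(H_{ab}^2+H_{aa}H_{bb})\,\mathbb EZ_{ab}^2+\sum_{a,b}H_{ab}^2\,\mathbb EZ_{aa}Z_{bb}\le T+2T+2T.$$
Together with (10), this gives $\mathcal LT\le(\frac{11}2-2s)T$.

Next, (9) gives $\mathbb E(\operatorname{tr}Z)^2\le s/2$, and hence $|\mathbb E[Z_{aa}\operatorname{tr}Z]|\le\delta_a\sqrt s$. The off-diagonal entries of $Z$ are independent of $\operatorname{tr}Z$, so
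$$\big|\mathbb E[2\operatorname{tr}(H\Delta HZ)\operatorname{tr}Z]\big|\le2\sqrt s\sum_a(H\Delta H)_{aa}\delta_a=2\sqrt s\,T.$$
For $\nu\in\{1,\frac32\}$ and $s\ge36$, the product rule now yields
$$\mathcal L(Ts^{-\nu})\le Ts^{-\nu}\Big[\frac{11}2-2s+\nu\Big(s+\frac14+\frac2{\sqrt s}\Big)+\frac{\nu(\nu+1)}{4s}\Big]\le Ts^{-\nu}\big[7-(2-\nu)s\big].$$
It follows that
$$\mathcal L(\gamma(s)T)\le T\Big[-1+\frac1{\sqrt s}\Big(\frac7{\sqrt s}+\frac{28}s-2\Big)\Big]\le-T,$$
because $\frac76+\frac{28}{36}<2$.

By (10), the function $\Psi(Q)=(\operatorname{tr}HQ)^2+2\gamma(s)T$ satisfies $\mathcal L\Psi\le0$ in every stage. It is bounded and continuous on $\{0\preceq Q\preceq I,\ s\ge36\}$. Itô's formula and bounded convergence give $\mathbb E\Psi(Q_*)\le\Psi(Q)$.

Finally, apply Step 1 to $Q_*$. The resulting $P$ has the required mean and rank, and $\mathbb E(\operatorname{tr}HP)^2\le\mathbb E\Psi(Q_*)\le\Psi(Q)$. Subtracting $(\operatorname{tr}HQ)^2$ proves the lemma. ∎

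### B.2 Passage to kernels

**Lemma 3.** *Let $Q$ be an operator on $\mathcal H$ with $0\preceq Q\preceq I$, integer trace $M$, and $s=\operatorname{tr}(Q-Q^2)>0$. There is an unbiased $(M+160)$-feature rule $\tilde k$ with nonnegative weights that satisfies (6) with $\gamma=\gamma(s)$ and*
$$t(x,y)=\langle\psi(x),(I-Q)\psi(y)\rangle .$$

*Proof.* Let $(v_i)$ be an orthonormal eigenbasis of $Q$, with eigenvalues $p_i$. Let $Q_n$ be the diagonal matrix with entries $\max(p_i,n^{-2})$ for $i\le\min(n,\dim\mathcal H)$. Then $\operatorname{tr}Q_n\le M+1$ and $s_n=\operatorname{tr}(Q_n-Q_n^2)\to s$.

For large $n$, take $P_n$ from Lemma 2 and factor
$$S_n=Q_n^{-1/2}P_nQ_n^{-1/2}=R_n^\top R_n,$$
where $R_n$ has $M+160$ rows. Then $\mathbb ES_n=I$. Applying Lemma 2 to $Q_n^{-1/2}HQ_n^{-1/2}$ gives
$$\mathbb V[\operatorname{tr}HS_n]\le2\gamma(s_n)\operatorname{tr}\big(H(I-Q_n)H(I-Q_n)\big)\qquad(\operatorname{rank}H\le2).\tag{11}$$
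In particular, each column $R_nv_i$ has a fourth moment bounded in $n$. Along a subsequence, the columns converge jointly in law to random vectors $Rv_i$. Uniform integrability gives $\mathbb E\langle Rv_i,Rv_j\rangle=\langle v_i,v_j\rangle$. Thus $R$ extends to a linear isometry from $\mathcal H$ into $L^2(\Omega;\mathbb R^{M+160})$.

For $h,h'\in\mathcal H$, let
$$H=\tfrac{\alpha_1}2(h\otimes h'+h'\otimes h)+\alpha_2\,h\otimes h+\alpha_3\,h'\otimes h'.$$
By (11) and Fatou's lemma,
$$\mathbb V\big[\alpha_1\langle Rh,Rh'\rangle+\alpha_2\|Rh\|^2+\alpha_3\|Rh'\|^2\big]\le2\gamma(s)\operatorname{tr}\big(H(I-Q)H(I-Q)\big).$$
This holds first for finite combinations of the $v_i$, and then for all $h,h'$ by approximation and Fatou's lemma again.

Take $\tilde k(x,y)=\langle R\psi(x),R\psi(y)\rangle$, $h=\psi(x)$ and $h'=\psi(y)$. By the variance formula for Gaussian quadratic forms, the right side is $\gamma(s)\mathbb V[\ell(f\otimes f)]$. ∎

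## Appendix C. Proofs for General Kernels

### C.1 Two lemmas on the spectral bound

We use the standard inequalities of Lidskii and Hoffman–Wielandt for the ordered eigenvalues of positive trace class operators:
$$\sum_i|\lambda_i(C)-\lambda_i(C')|\le\|C-C'\|_*,\qquad\sum_i|\lambda_i(C)-\lambda_i(C')|^2\le\|C-C'\|_F^2 .$$
The map $\mu\mapsto C_\mu$ is continuous from the weak topology to the trace norm, so $J_M$ is continuous. Since $w_\theta(\lambda)\le2\theta\lambda$, only a bounded range of $\theta$ matters. Hence the supremum defining $W(M)$ is attained. We also have
$$\sum_iw_\theta(\lambda_i(C))=2\theta\operatorname{tr}C-\|C\|_F^2+\|(C-\theta)_+\|_F^2.\tag{12}$$
For $\theta>0$, define $Q_{\mu,\theta}=\min(C_\mu/\theta,I)$ by functional calculus.

The unbiased case of the next lemma is the argument of [11], in the form given in [12].

**Lemma 4.** *Let $\hat k$ be an $N$-feature rule with $\varepsilon^2=\sup_{x,y}\mathbb E(\hat k(x,y)-k(x,y))^2<\infty$. For all $\mu$ and $\theta>0$,*
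$$\varepsilon^2+2\theta\varepsilon\big(1+\|Q_{\mu,\theta}\|_F\big)\ge J_N(\mu,\theta).$$
*If $\hat k$ is unbiased, then $\varepsilon^2\ge J_N(\mu,\theta)$.*

*Proof.* By continuity, we may assume that $\mu$ has $n$ atoms $x_a$ with masses $\mu_a$. Let $K_{ab}=\sqrt{\mu_a\mu_b}\,k(x_a,x_b)$, and define $\hat K$ likewise. Put $E=\hat K-K$ and $Z=(\theta-K)_+$.

Since $K+Z\succeq\theta I$ and $\operatorname{rank}\hat K\le N$, restricting to the null space of $\hat K$ gives $\|E-Z\|_F^2\ge(n-N)\theta^2$. Equivalently,
$$\|E\|_F^2-2\operatorname{tr}(EZ)\ge J_N(\mu,\theta).$$
Now take expectations and use $\mathbb E\|E\|_F^2\le\varepsilon^2$. In the unbiased case, $\mathbb E\operatorname{tr}(EZ)=0$. In general, use $Z=\theta(I-\min(K/\theta,I))$, $\mathbb E|\operatorname{tr}E|\le\varepsilon$ and $\mathbb E\|E\|_F\le\varepsilon$. ∎

**Lemma 5.** *Suppose $W(M)>0$, and let $(\mu,\theta)$ be a maximizer. Put $Q=Q_{\mu,\theta}$ and $s=\operatorname{tr}(Q-Q^2)$. Then*
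$$\operatorname{tr}Q=M,\qquad W(M)=\theta^2s,\qquad\langle\psi(x),(I-Q)\psi(x)\rangle\le\theta s\quad\text{for all }x\in\mathcal X.$$

*Proof.* We have $\theta>0$ because $W(M)>0$. Since $\partial_\theta w_\theta(\lambda)=2\min(\lambda,\theta)$, stationarity in $\theta$ gives $\operatorname{tr}Q=M$. Then
$$W(M)=\theta^2\operatorname{tr}(2Q-Q^2)-M\theta^2=\theta^2s.$$

Write $C=C_\mu$ and $Y=(C-\theta)_+$, which has finite rank. For any positive trace class $C'$,
$$\|(C'-\theta)_+\|_F^2\ge2\operatorname{tr}\big(Y(C'-\theta)\big)-\|Y\|_F^2,$$
with equality at $C'=C$. Also $\theta I-C+Y=\theta(I-Q)$. By (12), replacing $C$ by $C'$ increases $J_M$ by at least
$$2\theta\operatorname{tr}\big((I-Q)(C'-C)\big)-\|C'-C\|_F^2.$$
Take $C'=(1-\epsilon)C+\epsilon\,\psi(x)\otimes\psi(x)$ and let $\epsilon\downarrow0$. Maximality gives
$$\langle\psi(x),(I-Q)\psi(x)\rangle\le\operatorname{tr}((I-Q)C)=\theta s.\qquad∎$$

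### C.2 Proof of Theorem 2

The lower bound follows from Lemma 4. For the upper bound, put $L=\lceil\sqrt N\rceil$ and $M=N-2L-164>0$.

Suppose $W(M)=0$. Then every $C_\mu$ has rank at most $M$, since otherwise $\theta=\lambda_{M+1}(\mu)$ would give $J_M>0$. So $\psi(\mathcal X)$ spans at most $M$ dimensions, and an exact rule exists.

Otherwise, take $\mu,\theta,Q,s$ from Lemma 5, so that $0<s\le N$. Lemmas 3 and 1 give an unbiased rule with $M+160+2L+4=N$ features. Since $t(x,x)\le\theta s$ on $\mathcal X$, its variance at every pair is at most
$$\Big(1+\frac4L\Big)\gamma(s)\theta^2s^2=\theta^2\Big(1+\frac4L\Big)(s+4\sqrt s)\le\theta^2\big(s+8\sqrt N+16\big).$$
The right side equals $J_{M'}(\mu,\theta)$ for $M'=M-8\sqrt N-16$. For $N>400$,
$$M'\ge N-10\sqrt N-182\ge N-20\sqrt N>0.$$
Hence the variance is at most $W(M')\le W(N-20\sqrt N)$. ∎

### C.3 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Omit Lemma 1 from the preceding proof. By (6), the rule $\tilde k$ has variance at most $2\gamma(s)\theta^2s^2\le2W(N-20\sqrt N)$.

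For sharpness, take $k(x,y)=x^\top y$ on the unit sphere, and let $(v_i)$ be the standard basis. An unbiased rule with nonnegative weights has a real feature map $\Phi$, and
$$\mathbb E\Big\|\Phi(x)-\sum_ix_i\Phi(v_i)\Big\|^2=0.$$
So $\hat k(x,x)=x^\top Sx$ almost surely, where $S\succeq0$, $\mathbb ES=I$ and $\operatorname{rank}S\le N$. Since $\|S\|_F^2\ge(\operatorname{tr}S)^2/N$, averaging over uniform $x$ gives
$$\sup_x\mathbb V[\hat k(x,x)]\ge\frac{2\,\mathbb E\|S-I\|_F^2}{d(d+2)}\ge\frac{2(d^2/N-d)}{d(d+2)}.$$
This tends to $2/N$ as $d\to\infty$. On the other hand, $w_\theta(\lambda)\le2\theta\lambda$ gives $W(M)\le1/M$. Let $N\to\infty$. ∎

*Proof of Proposition 3.* For $p\in[0,1]$, apply $(\theta-\lambda)_+^2\ge2a(\theta-\lambda)-a^2$ with $a=\theta(1-p)$. This gives
$$w_\theta(\lambda)\le\theta^2p^2+2\theta\lambda(1-p).$$
Let $p$ run over the diagonal entries of $Q$ in an eigenbasis of $C_\mu$. Summing,
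$$J_M(\mu,\theta)\le2\theta\operatorname{tr}\big((I-Q)C_\mu\big)-\theta^2(M-\operatorname{tr}Q^2).$$
Maximizing over $\theta$ and $\mu$ gives (5). For the operator of Lemma 5, $M-\operatorname{tr}Q^2=s$, so the right side of (5) is at most $\theta^2s=W(M)$. ∎

## Appendix D. High-Dimensional Limits

### D.1 Proof of Theorem 3

*Upper bound.* Use the feature map $\bigoplus_j\sqrt{b_j}\,(x/r)^{\otimes j}$ into symmetric tensors. Let $Q$ equal $I$ in degrees below $m$, $pI$ in degree $m$, and zero above. Then $\operatorname{tr}Q^2/N\to p^2/\alpha$. For $p\in[0,1]$ with $p^2<\alpha$, Theorem 2 and (5) give
$$\limsup NV^*(N)\le\frac{((1-p)b_m+\tau)^2}{1-p^2/\alpha}.\tag{13}$$
Take $p=\alpha b_m/(b_m+\tau)$ in the first case of the theorem, and $p=1$ in the other two. The right side is then $\Lambda_\alpha$.

For the Gaussian kernel on the ball, use $\psi=\bigoplus\psi_j$. Then
$$\langle\psi(x),(I-Q)\psi(x)\rangle=(1-p)\,q_m(\|x\|^2)+p\,q_{m+1}(\|x\|^2).\tag{14}$$
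This is strictly increasing in $\|x\|$, so (13) still holds.

*Lower bound.* Let $\mu$ be uniform on the sphere. The spherical harmonics of degree $j$ form an eigenspace of dimension $\nu_j\sim d^j/j!$. By the Funk–Hecke formula, $(x^\top y/r^2)^j$ has eigenvalue $j!/(d(d+2)\cdots(d+2j-2))$ on this space. All other powers contribute nonnegative amounts. So the eigenvalue of $k$ there is at least $(1-o(1))b_j/\nu_j$.

Take $\theta=u/N$ with $u>0$ fixed. The function $w_{u/N}(\lambda)=N^{-2}w_u(N\lambda)$ is nonnegative and nondecreasing. Each fixed degree $j>m$ contributes at least $2ub_j-o(1)$ to $NJ_N$. Degree $m$ contributes at least $w_u(\alpha b_m)/\alpha-o(1)$, a term that we omit if $\alpha=\infty$. Therefore
$$\liminf NJ_N(\mu,u/N)\ge\frac{w_u(\alpha b_m)}\alpha+2u\tau-u^2.\tag{15}$$
In the three cases, choose $u=b_m+\tau$, $u=\tau\alpha/(\alpha-1)$ and $u=\tau$ respectively. The right side is then $\Lambda_\alpha$, and Lemma 4 applies.

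*Biased rules.* Let $\alpha=\infty$. Eigenvalues in degrees above $m$ are at most $\sum_jb_j/\nu_{m+1}=O(d^{-m-1})$, and their sum is bounded. Hence
$$\|Q_{\mu,\tau/N}\|_F^2=O(d^m)+O(N^2d^{-m-1})=o(N).\tag{16}$$
Lemma 4 gives $N\varepsilon^2+o(1)\sqrt{N\varepsilon^2}\ge\tau^2-o(1)$. Thus $\liminf N\varepsilon^2\ge\tau^2$. ∎

### D.2 Proof of Theorem 4

Fix $0<r'<\sqrt2\,r$, and let $\mu$ be uniform on the sphere of radius $r'$. Draw $n=N^4$ independent points from $\mu$, with empirical measure $\mu_n$.

By concentration on the sphere, two such points are more than $2r$ apart with probability $e^{-\Omega(d)}$. Also $\mathbb E\|C_{\mu_n}-C_\mu\|_F^2\le1/n$. Since $n$ is polynomial in $d$, for large $d$ we can fix a sample of diameter at most $2r$ with
$$\|C_{\mu_n}-C_\mu\|_F\le2/N^2.$$

Every difference $z$ of two sample points is also the difference of the points $\pm z/2$ of the ball. By stationarity, unbiasedness and any error bound on the ball carry over to the sample.

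Both operators have trace one. By (12) and the Hoffman–Wielandt inequality,
$$J_N(\mu_n,u/N)=J_N(\mu,u/N)+O(N^{-2}),\qquad\|Q_{\mu_n,u/N}\|_F=\|Q_{\mu,u/N}\|_F+O(N^{-1}).$$
Lemma 4 and (15) now give the lower bound $\Lambda_\alpha(r')$. For biased rules with $\alpha=\infty$, use (16) as well. Let $r'\uparrow\sqrt2\,r$; the formula for $\Lambda_\alpha$ is continuous in the radius.

For strictness, take the value of $p$ that attains $\Lambda_\alpha(\sqrt2\,r)$ in (13), and use it at radius $r$. By (14), the numerator becomes strictly smaller while the denominator is unchanged. Hence $\Lambda_\alpha(r)<\Lambda_\alpha(\sqrt2\,r)$. ∎
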